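# Limits of MSE Improvement of the Least-Squares Estimator Under Finitely Many Weightings in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—For norm-bounded signals, Eldar's minimax matrix-MSE (MXMM) estimator is no worse than least squares (LS) under any weighted mean-squared error (MSE). We determine how much more total MSE can be saved in Gaussian noise when only finitely many weighted MSEs must stay at or below their LS values. The rates concern well-conditioned models of dimension $m$ whose signal-to-noise ratio is bounded below. If the $m$ component MSEs are protected, then linear estimators asymptotically save no more than MXMM. The optimal saving, however, is larger by a factor of order $\sqrt m$ for real signals and $m/\log m$ for complex signals. We find the exact constants under a diagonality condition that includes the white model. For real signals and the least favorable family of $N\ge m$ weightings, the factor has order $1+\sqrt{m/\log(eN/m)}$. Each rate is established by an explicit estimator and a matching bound valid for all estimators.**

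***Index Terms*—Componentwise MSE, dominating estimators, minimax lower bounds, nonlinear estimation, weighted MSE.**

## I. Introduction

Shrinkage lowers the total mean-squared error (MSE) of the least-squares (LS) estimator, but it can raise the MSE of individual components. This is true of Stein-type methods [1], and also of the minimax trace MSE (MXTM) estimator for norm-bounded signals [2], [3]. Efron and Morris [4] reduced the damage by limiting how far each component may be moved. On an unbounded parameter space it cannot be removed, because LS is admissible for each component.

Eldar [5] showed that a norm bound changes the situation. There are then linear estimators that are no worse than LS under *every* weighted MSE. Among them, the minimax matrix-MSE (MXMM) estimator has the smallest worst-case total MSE. The motivation in [5] is to protect the individual components, and the solution protects all weightings while using only linear maps. We ask how much total MSE these two choices give away.

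Related work addresses different questions. Brown [6] and Shinozaki [7] study when simultaneous improvement under a class of quadratic losses is possible on the whole space. MSE matrices of shrinkage rules are analyzed in [8], and for matrix-valued means in [9]. Domination in total MSE over a ball is treated in [10]. Weighted risks of projection estimators under inequality constraints are considered in [11], [12]. To our knowledge, the best total MSE on an ellipsoid subject to componentwise domination, or to domination under a prescribed number of weightings, has not been determined.

We measure an estimator by its *gain*, the amount by which its worst-case total MSE falls below that of LS. The noise is Gaussian, and the estimator is arbitrary. For well-conditioned models of dimension $m$, with signal-to-noise ratio (SNR) bounded below, we obtain three results.

1. Under componentwise domination, the best linear gain is asymptotically that of MXMM.
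2. Under the same constraint, the best gain over all estimators is larger by a factor of order $\sqrt m$ for real signals and $m/\log m$ for complex signals. When a certain matrix of the model is diagonal, the sharp constants are $8/\sqrt3$ and $2$, in the normalization of Theorem 4.
3. For real signals, *any* $N\ge m$ weightings can be protected with a gain of order $1+\sqrt{m/\log(eN/m)}$ times that of MXMM, as $m\to\infty$. For some families no estimator does better.

Thus it takes exponentially many weightings to force the gain down to the order of the MXMM gain. The lower bounds also show that protecting the components is expensive. In the white model at fixed SNR, every estimator that does so retains a vanishing fraction of the MXTM gain.

Section II formulates the problem and treats linear estimators. Section III considers arbitrary finite families, and Section IV derives the sharp componentwise constants. Examples are given in Section V.

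## II. Domination Over a Family of Weightings

Signals lie in $\mathbb R^m$ or $\mathbb C^m$. We put $d=1$ in the real case and $d=2$ in the complex case, and identify $\mathbb C$ with $\mathbb R^2$. The conjugate transpose is $(\cdot)^*$, the Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. Logarithms are natural.

### A. Estimation Problem

We observe
$$y=Hx+n,\qquad x^*Tx\le L^2, \tag{1}$$
where $H$ has full column rank $m$ and $T\succ0$. The noise is zero-mean Gaussian with covariance $C\succ0$, and is circular in the complex case. Define
$$Q=(H^*C^{-1}H)^{-1},\qquad A=\frac{QTQ}{L^2},\qquad r=\frac{\lambda_{\max}(QT)}{L^2}. \tag{2}$$
The LS estimator $\hat x_{\rm LS}=QH^*C^{-1}y$ has MSE matrix $Q$. Let $\omega_1\ge\dots\ge\omega_m$ be the eigenvalues of $A$, and put
$$S_p=\Big(\sum_i\omega_i^p\Big)^{1/p}. \tag{3}$$

An estimator $\hat x$ may be nonlinear or randomized. We require only that $M=E\{(\hat x-x)(\hat x-x)^*\}$ be finite for feasible $x$. Averaging over the randomization does not increase $M$, so randomization can always be removed.

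*Definition 1:* An estimator *protects* a family $\mathcal W$ of positive semidefinite matrices if ${\rm Tr}(WM)\le{\rm Tr}(WQ)$ for all $W\in\mathcal W$ and all feasible $x$. Its *gain* is the infimum of ${\rm Tr}(Q-M)$ over feasible $x$. We write $\Gamma(\mathcal W)$ for the supremum of the gains of all estimators protecting $\mathcal W$.

Componentwise domination corresponds to $\mathcal W_{\rm c}=\{e_ie_i^*:1\le i\le m\}$, where the $e_i$ are the standard basis vectors. The MXMM estimator maximizes the gain among linear estimators that protect every $W\succeq0$ [5, eq. (43)]. We denote its gain by $\Gamma_{\rm MXMM}$.

Our statements about rates assume that, for fixed constants $\chi$ and $\nu$,
$$\omega_1\le\chi\,\omega_m,\qquad mr\le\nu. \tag{4}$$
This holds if $Q$ and $T$ have bounded condition numbers and the SNR $L^2/{\rm Tr}(QT)$ is bounded below.

Only the noise covariance is specified in [5]. Our upper bounds on the gain apply in that setting too, since Gaussian noise is one of the allowed laws. Our nonlinear constructions use Gaussianity.

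### B. Differential Inequalities

Let
$$\theta=A^{1/2}Q^{-1}x,\qquad v=A^{1/2}Q^{-1}\hat x_{\rm LS},\qquad \hat x=\hat x_{\rm LS}-A^{1/2}g. \tag{5}$$
The feasible set becomes $|\theta|\le1$. The vector $v$ is Gaussian with mean $\theta$ and covariance $R=A^{1/2}Q^{-1}A^{1/2}\preceq rI$. An estimator is specified by its correction $g$. The next lemma is a form of Stein's identity [13].

*Lemma 1:* The function $b(\theta)=E\{g\}$ is smooth on $|\theta|<1$, and there
$$Q-M=A^{1/2}\Delta A^{1/2},\qquad \Delta=D+D^*-E\{gg^*\}, \tag{6}$$
where $D=\partial b/\partial\theta$ (the Wirtinger derivative if $d=2$). If $g$ has at most linear growth, then (6) holds for all $\theta$.

*Proof:* The model is an exponential family, so we may differentiate under the integral sign. This gives
$$D=E\{g(v-\theta)^*\}R^{-1}=E\{g(\hat x_{\rm LS}-x)^*\}A^{-1/2}.$$
Expanding $M$ by means of (5) yields (6). ■

Since $E\{gg^*\}\succeq bb^*$, each protected weighting imposes a differential inequality on $b$. We integrate it by the classical arguments of Hodges and Lehmann [14] for $d=1$ and Stein [1] for $d=2$.

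*Lemma 2:* Let $f$ be a $C^1$ vector field on $\{t\in\mathbb R^d:|t|<\ell\}$ with $(2/d)\,{\rm div}f\ge|f|^2$. If $d=1$, then $|f(t)|\le2/(\ell-|t|)$. For $0<a<\ell$, the mean of $(2/d)\,{\rm div}f$ over $|t|\le a$ is at most
$$\frac{4}{a(\ell-a)}\quad(d=1),\qquad\qquad\frac{2}{a^2\log(\ell/a)}\quad(d=2).$$

*Proof:* Let $d=1$ and $f(t)>0$. To the right of $t$, the function stays positive and $(-1/f)'\ge1/2$. Hence $1/f(t)\ge(\ell-t)/2$. Negative values are handled by considering $-f(-t)$. The mean in question equals $(f(a)-f(-a))/a$.

For $d=2$, let $F(a)=\int_{|t|\le a}{\rm div}f$. The divergence theorem and the Cauchy–Schwarz inequality give
$$F'(a)\ge\oint_{|t|=a}|f|^2\ge \frac{F(a)^2}{2\pi a}.$$
If $F(a)>0$, integration from $a$ to $\ell$ shows that $1/F(a)\ge\log(\ell/a)/(2\pi)$. ■

### C. Linear Estimators

*Proposition 1:* Every linear estimator protecting $\mathcal W_{\rm c}$ has gain at most $4S_1$. Furthermore,
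$$\frac{4(S_1-\omega_1)}{(1+r)^2}\le\Gamma_{\rm MXMM}\le4S_1. \tag{7}$$

*Proof:* For a linear estimator, $b=D\theta$ with $D$ constant. Let $u=A^{1/2}e_i$. The condition $u^*\Delta u\ge0$ at $\theta=u/|u|$ implies
$$2\,{\rm Re}(u^*Du)\ge|u^*Du|^2/|u|^2.$$
Thus $|u^*Du|\le2A_{ii}$, and $[Q-M]_{ii}\le4A_{ii}$ for every $x$. Summing over $i$ proves both upper bounds.

Next take $g=\kappa v$ with $\kappa=2/(1+r)$. Then $\Delta=2\kappa I-\kappa^2(\theta\theta^*+R)\succeq0$, so all weightings are protected. The gain is at least $2\kappa S_1-\kappa^2(\omega_1+rS_1)=\kappa^2(S_1-\omega_1)$. ■

Under (4), therefore, $\Gamma_{\rm MXMM}=(4+o(1))S_1$ as $m\to\infty$. A linear method gains asymptotically nothing from protecting only the components.

## III. Arbitrary Families of Weightings

Throughout this section the model is real.

### A. A Projection Estimator

*Theorem 1:* Let $\mathcal W=\{W_1,\dots,W_N\}$ be arbitrary. For every $1\le k\le\min(m,N)$,
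$$\Gamma(\mathcal W)\ge\frac{S_1}{4(1+r)}+\frac{k^{3/2}\omega_k}{23\sqrt{(1+r)(16+kr)\log(eN/k)}}. \tag{8}$$

The estimator adds to linear shrinkage a correction that is small under every $W_j$ but has large divergence. The correction is a projection onto a convex set of large Gaussian measure. Such projections were used in discrepancy theory by Rothvoss [15].

We need two facts about a standard Gaussian vector $z\in\mathbb R^k$. Royen's correlation inequality [16] states that
$$P(z\in\textstyle\bigcap_jK_j)\ge\prod_jP(z\in K_j)$$
for closed convex sets $K_j$ symmetric about the origin. Talagrand's transportation inequality [17], applied to the law of $z$ conditioned on a closed set $K$, gives
$$E\{{\rm dist}(z,K)^2\}\le2\log\big(1/P(z\in K)\big).$$

*Proof:* We may assume that each $W_j\ne0$. Put $W_0=I$ and $F_j=A^{1/2}W_jA^{1/2}$. Let the columns of $V$ be orthonormal eigenvectors of $A$ for $\omega_1,\dots,\omega_k$. With $\tau=4\sqrt{\log(eN/k)}$, define
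$$K=\{u\in\mathbb R^k:\ u^*V^*F_jVu\le\tau^2\,{\rm Tr}F_j,\ \ 0\le j\le N\},$$
and let $\Pi$ be the Euclidean projection onto $K$.

If $B\succeq0$ and ${\rm Tr}B\le1$, then $E\{e^{z^*Bz/4}\}=\det(I-B/2)^{-1/2}\le\sqrt2$. Hence $z$ violates any one constraint of $K$ with probability at most $\sqrt2e^{-\tau^2/4}\le k/(32N)$. The two facts above now give
$$P(z\in K)\ge\Big(1-\frac k{32N}\Big)^{2N}\ge e^{-k/8},\qquad E|z-\Pi(z)|^2\le\frac k4.$$

Let $s^2=r+16/k$, and let $\xi$ be an independent zero-mean Gaussian vector with covariance $s^2I-V^*RV$. Our estimator is
$$g=\kappa v+\eta V\,\Pi\Big(\frac{V^*v+\xi}{s}\Big),\qquad\kappa=\frac1{2(1+r)},\quad\eta=\frac{\sqrt\kappa}{2\tau}. \tag{9}$$
The argument of $\Pi$ has the form $\mu+z$, where $\mu=V^*\theta/s$ satisfies $|\mu|\le\sqrt k/4$.

Let $J=E\{\Pi(\mu+z)z^*\}$ be the Jacobian of $\mu\mapsto E\{\Pi(\mu+z)\}$. Since $\Pi$ is monotone, $J+J^*\succeq0$. Since $\Pi$ is also 1-Lipschitz,
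$$\begin{aligned}{\rm Tr}J&=k+E\{z^*(\Pi(z)-z)\}+E\{z^*(\Pi(\mu+z)-\Pi(z))\}\\&\ge k-k/2-k/4=k/4.\end{aligned} \tag{10}$$

For (9) we have $D=\kappa I+(\eta/s)VJV^*$ and
$$E\{gg^*\}\preceq2\kappa^2(1+r)I+2\eta^2VE\{\Pi\Pi^*\}V^*.$$
Because $\Pi$ takes values in $K$, Lemma 1 yields, for $0\le j\le N$,
$${\rm Tr}(W_j(Q-M))\ge\frac\kappa2{\rm Tr}F_j+\frac\eta s{\rm Tr}\big(V^*F_jV(J+J^*)\big).$$
Both terms are nonnegative, so $\mathcal W$ is protected. For $j=0$ we have $V^*F_0V\succeq\omega_kI$. By (10), the gain is at least $\kappa S_1/2+\eta k\omega_k/(2s)$, which implies (8) since $16\sqrt2<23$. ■

### B. A Bound for All Estimators

*Theorem 2:* For every real model (1) and every $N\ge m$, there is a family $\mathcal W$ of at most $N$ rank-one weightings such that
$$\Gamma(\mathcal W)\le285\Big(S_1+\frac{S_{2/3}}{\sqrt{\log(eN/m)}}\Big). \tag{11}$$

*Proof:* Choose orthonormal coordinates in which $A={\rm diag}(\omega_1,\dots,\omega_m)$. Let
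$$q=1+\big\lfloor\tfrac13\log(N/m)\big\rfloor\ge\tfrac14\log(eN/m).$$
Divide the indices into consecutive blocks $B$ of size $q$, the last possibly shorter. In a block of size $j\ge2$, choose a $1/2$-net of the unit sphere with at most $5^j\le je^{3(j-1)}$ points. In a block of size 1, choose one unit vector. Let $\mathcal W$ consist of the matrices $A^{-1/2}uu^*A^{-1/2}$ for all chosen $u$. There are at most $me^{3(q-1)}\le N$ of them.

Suppose an estimator protects $\mathcal W$, and let $|\theta|\le1/2$. For each chosen $u$, Lemma 1 shows that $f(t)=u^*b(\theta+tu)$ satisfies $2f'\ge f^2$ on $|t|<1/2$. By Lemma 2, $|u^*b(\theta)|\le4$. The restriction of $b(\theta)$ to any block therefore has norm at most 8.

We now average over $\theta$, using the cosine-squared prior familiar from [18]. Put $w_B=\sum_{i\in B}\omega_i$ and $Z=\sum_Bw_B^{2/3}$. Let the $\theta_i$ be independent with densities $\alpha_i^{-1}\cos^2(\pi t/(2\alpha_i))$ on $[-\alpha_i,\alpha_i]$, where
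$$\alpha_i^2=\frac{\omega_i}{4Zw_B^{1/3}},\qquad i\in B.$$
Then $|\theta|\le1/2$ surely, and the $i$th density has Fisher information $\pi^2/\alpha_i^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$E\Big\{\sum_{i\in B}\omega_i\frac{\partial b_i}{\partial\theta_i}\Big\}\le8\pi\Big(\sum_{i\in B}\frac{\omega_i^2}{\alpha_i^2}\Big)^{1/2}=16\pi\sqrt Z\,w_B^{2/3}.$$
Since ${\rm Tr}(Q-M)\le2\sum_i\omega_i\,\partial b_i/\partial\theta_i$, the gain is at most $32\pi Z^{3/2}$.

For the first block, $w_B\le S_1$. For any later block, $w_B\le q\omega_j$ for each of the $q$ indices $j$ in the preceding block. Hence
$$Z\le S_1^{2/3}+q^{-1/3}S_{2/3}^{2/3},\qquad Z^{3/2}\le\sqrt2\,\big(S_1+S_{2/3}/\sqrt q\big).$$
As $64\sqrt2\,\pi<285$, (11) follows. ■

Let $\Gamma_N$ be the infimum of $\Gamma(\mathcal W)$ over families of at most $N$ weightings.

*Corollary 3:* For real models satisfying (4), and all $N\ge m$,
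$$\Gamma_N\asymp S_1\Big(1+\sqrt{\frac m{\log(eN/m)}}\Big), \tag{12}$$
with constants depending only on $\chi$ and $\nu$.

*Proof:* Use Theorem 1 with $k=m$ and $m\omega_m\ge S_1/\chi$. Use Theorem 2 with $S_{2/3}\le\sqrt m\,S_1$. ■

In particular, $\Gamma_N/\Gamma_{\rm MXMM}$ stays bounded as $m\to\infty$ if and only if $N$ grows at least exponentially in $m$.

If only $mr\le\nu$ is assumed, Theorems 1 and 2 still determine $\Gamma_N$ for $N\ge m$, within a factor $O((1+\log m)^2)$. This follows from $S_{2/3}\le(1+\log m)^{3/2}\max_kk^{3/2}\omega_k$ and $\log(eN/k)\le(1+\log m)\log(eN/m)$.

## IV. Componentwise Domination

For the family $\mathcal W_{\rm c}$ we can find the exact asymptotic gain when $A$ is diagonal. This covers diagonal $Q$ and $T$, as well as $T=Q^{-2}$ with nondiagonal $Q$.

*Theorem 4:* Suppose that $A$ is diagonal and (4) holds. As $m\to\infty$,
$$\Gamma(\mathcal W_{\rm c})=\begin{cases}\big(8/\sqrt3+o(1)\big)\,S_{2/3},&\text{real signals},\\[3pt]\big(2+o(1)\big)\,S_{1/2}/\log m,&\text{complex signals}.\end{cases} \tag{13}$$
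The $o(1)$ terms are uniform over models with the given $\chi$ and $\nu$.

The two orders differ because of Lemma 2. On a real interval, domination bounds the bias pointwise. On a complex disc it bounds only the flux of the bias, which permits a large bias near the origin.

*Proof:* Order the coordinates so that $A_{ii}=\omega_i$. By Lemma 1,
$$[Q-M]_{ii}=\omega_i\delta_i,\qquad\delta_i=\frac2d\,{\rm div}_ib_i-E|g_i|^2, \tag{14}$$
where ${\rm div}_i$ is the divergence with respect to $\theta_i\in\mathbb R^d$. Put
$$S=S_{2/(d+2)},\qquad a_i^2=\frac{d+2}2\Big(\frac{\omega_i}S\Big)^{2/(d+2)}.$$
Then $\sum_ia_i^2=(d+2)/2$, and $a_i\asymp m^{-1/2}$ by (4). We also have
$$\begin{aligned}d=1:&\quad\sum_i\omega_i/a_i=\sqrt{2/3}\,S,&&\omega_i/a_i^3=(2/3)^{3/2}S;\\ d=2:&\quad\sum_i\omega_i/a_i^2=S/2,&&\omega_i/a_i^4=S/4.\end{aligned} \tag{15}$$
Fix $0<\epsilon<1/4$. In both directions of the proof we let $m\to\infty$ and then $\epsilon\to0$.

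*Upper bound.* Consider an estimator that protects $\mathcal W_{\rm c}$ and has gain $\gamma$. Let the $\theta_i$ be independent and uniform on the balls of radius $\tilde a_i=(1-\epsilon)a_i$ in $\mathbb R^d$. Then $|\theta|^2$ has mean $(1-\epsilon)^2d/2$ and variance $O(1/m)$. The event
$$G=\{|\theta|^2\le(1-\epsilon)d/2\}$$
thus has probability tending to 1. It is contained in $G_i=\{\sum_{j\ne i}|\theta_j|^2\le(1-\epsilon)d/2\}$.

Put $\ell^2=1-(1-\epsilon)d/2$, so that $\tilde a_i<\ell$ for large $m$. Fix the coordinates $\theta_j$, $j\neq i$, in $G_i$. By (14), the map $\theta_i\mapsto b_i$ satisfies the hypothesis of Lemma 2, and in particular has nonnegative divergence. Consequently,
$$\gamma P(G)\le\sum_i\omega_iE\Big\{1_{G_i}\frac2d\,{\rm div}_ib_i\Big\}\le\begin{cases}\displaystyle\sum_i\frac{4\omega_i}{\tilde a_i(\ell-\tilde a_i)},&d=1,\\[10pt]\displaystyle\sum_i\frac{2\omega_i}{\tilde a_i^2\log(\ell/\tilde a_i)},&d=2.\end{cases}$$
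For $d=1$ we have $\ell\ge1/\sqrt2$. For $d=2$ we have $\log(\ell/\tilde a_i)=\frac12\log m+O(1)$. Substituting (15) gives the upper bounds in (13).

*Construction.* We give the $i$th correction an expected divergence that lies above a multiple of $1-\epsilon-|\theta_i/a_i|^2$. By (15), the weighted sum of these quadratics depends only on $|\theta|^2$. The next lemma supplies this profile despite the noise, using a deconvolution kernel as in [19].

*Lemma 3:* Fix $\sigma_0>0$. There are smooth maps $\psi_\sigma:\mathbb R^d\to\mathbb R^d$, $0\le\sigma\le\sigma_0$, and a continuous function $h>0$ with the following properties.

1. For standard Gaussian $z\in\mathbb R^d$,
$$E\{({\rm div}\,\psi_\sigma)(u+\sigma z)\}=h(u)\ge\tfrac{d(d+2)}2\,(1-\epsilon-|u|^2).$$
2. The maps $\psi_\sigma$ and their first derivatives are bounded uniformly in $\sigma$.
3. As $|u|\to\infty$, we have $|u|^{d-1}|\psi_\sigma(u)|\to1$ and ${\rm div}\,\psi_\sigma(u)\to0$, uniformly in $\sigma$.

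The lemma is proved in Appendix I. We apply it with $\sigma_i=\sqrt{R_{ii}/d}\,/a_i$, which is bounded by some $\sigma_0(\chi,\nu)$. With $u_i=\theta_i/a_i$, the variable $v_i/a_i$ is distributed as $u_i+\sigma_iz$.

For real signals, let $\hat t_i$ be $\sum_{j\ne i}(v_j^2-R_{jj})$ clipped to $[0,1]$. Define $\ell(t)=\epsilon+(3-2t)/\sqrt8$ and $\ell_i=\ell(\hat t_i)$, and take
$$g_i=2(1-\epsilon)\left[\frac{\psi_{\sigma_i}(v_i/a_i)}{\ell_i}+{\rm sgn}(v_i)\Big(\frac1{\max(\ell_i-|v_i|,\epsilon/2)}-\frac1{\ell_i}\Big)\right]. \tag{16}$$

For complex signals, let $\Lambda_i=\log(3/a_i)$. Let $\Phi_i(t)=1/\log(3/\bar t)$, where $\bar t$ is $t$ clipped to $[a_i,2]$, and take
$$g_i=(1-\epsilon)\left[\frac{\psi_{\sigma_i}(v_i/a_i)}{a_i\Lambda_i}+\frac{v_i}{|v_i|^2}\Big(\Phi_i(|v_i|)-\frac1{\Lambda_i}\Big)\right]. \tag{17}$$

In each formula, the first term produces the gain on small components and the second keeps large components protected. Appendices II and III show that, for large $m$, these estimators protect $\mathcal W_{\rm c}$ and attain (13) up to a factor that tends to 1 as $\epsilon\to0$. ■

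The orders of magnitude do not require diagonality.

*Corollary 5:* Under (4) alone, as $m\to\infty$, the ratio $\Gamma(\mathcal W_{\rm c})/\Gamma_{\rm MXMM}$ has order $\sqrt m$ for real signals and $m/\log m$ for complex signals.

*Proof:* Replacing $T$ by $\omega L^2Q^{-2}$ turns $A$ into $\omega I$. The choice $\omega=\omega_m$ enlarges the feasible set, and $\omega=\omega_1$ shrinks it. In both cases the new value of $r$ is at most $\chi r$. Enlarging the feasible set cannot increase $\Gamma(\mathcal W_{\rm c})$. Apply Theorem 4 to the two new models and compare with (7). ■

## V. Examples

In both examples $H=C=T=I$, so that $\omega_i=r=1/L^2$.

*Example I:* The real order $m^{3/2}/L^2$ is attained, for $L^2\ge m$, by a simple rule that combines linear shrinkage with the limited translation of [4]. Let $\beta^2=L^2+1$ and $a^2=3(L^2+m)/m$. Set $\hat x_i=y_i-f(y_i)$, where
$$f(t)=\frac t{2\beta^2}+\frac1{2\beta}\max\{-1,\min(t/a,1)\}.$$
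By Minkowski's inequality, $E\{f(y_i)^2\}\le1/\beta^2$. The $i$th MSE is therefore below that of LS by
$$E\{2f'(y_i)-f(y_i)^2\}\ge\frac{P(|y_i|<a)}{a\beta}>0.$$
Markov's inequality gives $\sum_iP(|y_i|<a)\ge2m/3$. Thus, for all $m$ and $L$, every component improves and the gain is at least
$$\frac{2m^{3/2}}{3\sqrt{3(L^2+1)(L^2+m)}}.$$
For $L^2=m=10^4$ this exceeds 27. No linear estimator that protects the components gains more than 4.

*Example II:* Let $L^2=\rho m$, with the SNR $\rho$ fixed and $m\to\infty$. The total MSE of LS is $m$. Table I lists the available gains.

**TABLE I. Asymptotic gain in the white model**

| Protected weightings | Estimator | Gain |
|---|---|---|
| Total MSE only | MXTM | $m/(1+\rho)$ |
| Components, complex signals | optimal | $2m/(\rho\log m)$ |
| Components, real signals | optimal | $8\sqrt m/(\sqrt3\,\rho)$ |
| Least favorable $N\ge m$, real signals | optimal | order $1+\sqrt{m/\log(eN/m)}$ |
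| Components, or all weightings | best linear | $4/\rho$ |

In the five-dimensional simulation of [5], MXMM and MXTM have similar total MSE. Table I shows that their worst-case total MSEs separate in high dimension, and that no other estimator closes the gap. Any estimator protecting the components has worst-case total MSE $(1-o(1))m$, compared with $\rho m/(1+\rho)$ for MXTM. The analogue of (12) for complex signals is not settled here.

## Appendix I: Proof of Lemma 3

Define $\psi(u)=u(d+2-d|u|^2)/2$ for $|u|\le1$, and $\psi(u)=u/|u|^d$ otherwise. This map is bounded and Lipschitz, and
$${\rm div}\,\psi=\tfrac{d(d+2)}2\,(1-|u|^2)_+.$$

Take a nonzero function whose Fourier transform is real, even, smooth and compactly supported. Squaring, normalizing and dilating it gives an even probability density $\zeta$ with $\int|t|^2\zeta(t)\,dt\le\epsilon$. Its Fourier transform $\hat\zeta$ is smooth and compactly supported.

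Define $\zeta_\sigma$ by $\hat\zeta_\sigma(\xi)=\hat\zeta(\xi)e^{\sigma^2|\xi|^2/2}$. These functions are real and integrate to 1. Their transforms have a common compact support and uniformly bounded derivatives of each order, so $|\zeta_\sigma(t)|\le c(1+|t|)^{-5}$ for $\sigma\le\sigma_0$. Convolving $\zeta_\sigma$ with the law of $\sigma z$ gives $\zeta$.

Set $\psi_\sigma=\psi*\zeta_\sigma$ and $h=({\rm div}\,\psi)*\zeta$. Property 2 and the identity in property 1 follow at once. The inequality in property 1 is obtained by dropping the positive part in ${\rm div}\,\psi$. The density $\zeta$ is real analytic, so it cannot vanish on a ball, and hence $h>0$.

For fixed $t$, the quantity $|u|^{d-1}|\psi(u-t)-\psi(u)|$ tends to 0 as $|u|\to\infty$. It is also bounded by a constant times $1+|t|$. Dominated convergence gives the first limit in property 3. The second holds because ${\rm div}\,\psi$ has compact support. ■

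## Appendix II: Analysis of the Estimator (16)

Here and in Appendix III, $c$ denotes constants depending only on $\epsilon,\chi,\nu$. All limits are uniform in $i$ and in $|\theta|\le1$.

Let $t_i=\sum_{j\ne i}\theta_j^2$. Before clipping, $\hat t_i$ is unbiased for $t_i$, and so
$$E(\hat t_i-t_i)^2\le4r+2mr^2\le c/m. \tag{18}$$
The identity $(3-2t)^2-8(1-t)=(1-2t)^2$ shows that
$$\ell(t_i)\ge\epsilon+\sqrt{1-t_i}\ge\epsilon+|\theta_i|.$$
The event $F=\{\ell_i-|v_i|>\epsilon/2\}$ therefore has probability tending to 1.

The function $g_i$ is bounded by $c$ and Lipschitz in $v_i$. Since $v$ is a location family, $\partial b_i/\partial\theta_i=E\{\partial g_i/\partial v_i\}$. As $\ell_i$ is a function of the other coordinates, (14) gives
$$\delta_i=\frac{4(1-\epsilon)h(u_i)}{a_i\ell(t_i)}+X_i+Y_i, \tag{19}$$
where
$$X_i=\frac{4(1-\epsilon)}{a_i}E\Big\{\psi'_{\sigma_i}(v_i/a_i)\Big(\frac1{\ell_i}-\frac1{\ell(t_i)}\Big)\Big\},\qquad Y_i=E\Big\{\frac{4(1-\epsilon)1_F}{(\ell_i-|v_i|)^2}-g_i^2\Big\}.$$
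Clearly $Y_i\ge-c$. By (18), the Cauchy–Schwarz inequality and $a_i\asymp m^{-1/2}$,
$$|X_i|\le c\,\big(E\{\psi'_{\sigma_i}(u_i+\sigma_iz)^2\}\big)^{1/2}.$$
Thus $|X_i|\le c$, and $X_i\to0$ as $|u_i|\to\infty$, uniformly in $m$.

*Protection.* Let $F'=F\cap\{|\psi_{\sigma_i}(v_i/a_i)|\le\sqrt{1+\epsilon}\}$. On this event,
$$|g_i|\le\frac{2(1-\epsilon)\sqrt{1+\epsilon}}{\ell_i-|v_i|}.$$
The integrand of $Y_i$ is then at least $4(1-\epsilon)\epsilon^2/\ell_i^2\ge\epsilon^2$. Therefore
$$\delta_i\ge\epsilon^2P(F')-c\,(1-P(F'))-|X_i|.$$
By property 3 of Lemma 3, there is a constant $U$ such that the right side is positive whenever $|u_i|\ge U$ and $m$ is large. For $|u_i|\le U$, the first term in (19) is at least a positive constant times $\sqrt m$, while $X_i+Y_i\ge-c$. Hence all $\delta_i$ are positive for large $m$.

*Gain.* Let $t=|\theta|^2$. If $|u_i|\le1$, then $t-t_i\le a_i^2$, so that $\ell(t_i)\le\ell(t)+\epsilon$ for large $m$. It follows that
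$$\frac{h(u_i)}{\ell(t_i)}\ge\frac{3(1-\epsilon-u_i^2)}{2(\ell(t)+\epsilon)}.$$
This also holds when $|u_i|>1$, since the right side is then negative. Summing (19) with the help of (15),
$$\sum_i\omega_i\delta_i\ge6(1-\epsilon)\sqrt{\frac23}\,S\;\frac{1-\epsilon-2t/3}{2\epsilon+(3-2t)/\sqrt8}-cS_1.$$
Here $S_1=O(S/\sqrt m)$. As $\epsilon\to0$, the last fraction tends to $\sqrt8/3$ uniformly in $t\in[0,1]$. The coefficient of $S$ thus tends to $8/\sqrt3$. ■

## Appendix III: Analysis of the Estimator (17)

The second term in the brackets of (17) is Lipschitz and vanishes for $|v_i|\le a_i$. Its divergence is $\Phi_i(|v_i|)^2/|v_i|^2$ for $a_i<|v_i|<2$, and zero elsewhere. Since $t\log(3/t)$ is concave, its minimum on $[a_i,2]$ is $a_i\Lambda_i$ for large $m$. Hence $|g_i|\le c/(a_i\Lambda_i)$, and (14) gives
$$\delta_i=\frac{(1-\epsilon)h(u_i)}{a_i^2\Lambda_i}+Y_i, \tag{20}$$
where
$$Y_i=E\Big\{(1-\epsilon)\frac{\Phi_i(|v_i|)^2}{|v_i|^2}1_{\{a_i<|v_i|<2\}}-|g_i|^2\Big\}\ge-\frac c{a_i^2\Lambda_i^2}.$$

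*Protection.* Choose $U>2$ such that $|u||\psi_\sigma(u)|\le\sqrt{1+\epsilon}$ for all $|u|\ge U/2$ and $\sigma\le\sigma_0$. Suppose that $|u_i|\ge U$, and let $F=\{|v_i-\theta_i|\le|\theta_i|/2\}$. Then
$$1-P(F)\le\exp\big(-|u_i|^2/(8\sigma_0^2)\big).$$
On $F$ we have $a_iU/2\le|v_i|\le\frac32a_i|u_i|<2$. Since $\Phi_i\ge1/\Lambda_i$, it follows that on $F$
$$|g_i|\le(1-\epsilon)\sqrt{1+\epsilon}\;\Phi_i(|v_i|)/|v_i|.$$
The integrand of $Y_i$ is then at least $(1-\epsilon)\epsilon^2\Phi_i(|v_i|)^2/|v_i|^2$, and so
$$a_i^2\Lambda_i^2Y_i\ge\frac{\epsilon^2}{3|u_i|^2}P(F)-c\,(1-P(F)).$$
After enlarging $U$, independently of $m$, this is positive for all $|u_i|\ge U$. For $|u_i|\le U$, (20) is positive for large $m$, because $h$ is bounded away from zero there and $\Lambda_i\to\infty$.

*Gain.* Let $\Lambda=\max_i\Lambda_i=\frac12\log m+O(1)$. Since $h>0$, we may replace $\Lambda_i$ by $\Lambda$ in the first term of (20) to obtain a lower bound. Property 1 of Lemma 3 and (15) then yield
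$$\begin{aligned}\sum_i\omega_i\delta_i&\ge\frac{4(1-\epsilon)}\Lambda\Big(\frac{(1-\epsilon)S}2-\frac{S|\theta|^2}4\Big)-\frac{cS}{\log^2m}\\&\ge\big(2(1-\epsilon)(1-2\epsilon)-o(1)\big)\frac S{\log m}.\end{aligned}$$
Letting $\epsilon\to0$ gives the constant 2 in (13). ■
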